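# A SHERMAN MORRISON WOODBURY IDENTITY WITHOUT RANK CONDITIONS AND THE LEAST ORDER OF CONTINUOUS IDENTITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega=A+X_1GX_2^*$, where $A$ is any real or complex $m\times n$ matrix of rank $r$, $G$ is a nonsingular $k\times k$ matrix, and $X_1,X_2$ are arbitrary. A single identity $\Omega^+=A^+-LK^+R$ is proved for the Moore-Penrose inverse. It holds whether the update raises, preserves or lowers the rank. The matrix $K$ has order $4k$, and $L,K,R$ are explicit polynomials in the $X_i$ and $X_i^*$. Riedel's rank augmenting identity is the case in which $K$ is nonsingular. Among identities of this form which hold for all $X_1,X_2$ and have continuous coefficients, the least possible order of the middle matrix is shown to be exactly
$$\min(r,2k)+\min(r,k)+\min(k,m-r,n-r).$$
Thus $4k$ is optimal when $r\ge 2k$ and both nullities of $A$ are at least $k$. For bounded Hilbert space operators, with $A$ of closed range, $\Omega$ has closed range if and only if $K$ does. The identity is applied to centering about several group means.

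**AMS(MOS) subject classifications.** 15A09, 15A24, 47A55, 62J05, 65F20

---

The Sherman-Morrison-Woodbury identity [1, 2],
$$
(A+X_1GX_2^*)^{-1}=A^{-1}-A^{-1}X_1\,(G^{-1}+X_2^*A^{-1}X_1)^{-1}X_2^*A^{-1},\tag{1}
$$
reduces the inversion of $\Omega\equiv A+X_1GX_2^*$ to that of one $k\times k$ matrix. Riedel [3] found a counterpart for singular square $A$. Write $X_i=V_i+W_i$, where $V_1$ and $V_2$ are the orthogonal projections of $X_1$ and $X_2$ on the column spaces of $A$ and $A^*$. If both matrices $B_i\equiv W_i^*W_i$ are nonsingular and $C_i\equiv W_iB_i^{-1}$, his theorem gives the Moore-Penrose inverse
$$
\Omega^+=A^+-C_2V_2^*A^+-A^+V_1C_1^*+C_2(G^{-1}+V_2^*A^+V_1)C_1^*.\tag{2}
$$
The hypothesis forces the rank to increase by exactly $k$. Riedel also observed that (1) is not a limiting case of (2).

Later identities cover other classes of updates. Fill and Fishkind [4] treat sums whose ranks add. Xu [5] takes $W_1=W_2=0$ and imposes further conditions. Güttel, Nakatsukasa, Webb and Bloor Riley [6] use a matrix of order $2k$ when $A$ and $\Omega$ both have full rank, and they leave the rank deficient case aside. Eriksson and Nordqvist [7], and Öinert [8] over rings, treat singular $A$ and invertible $\Omega$. The closest work appears to be [9]. According to its abstract, on which our comparison rests, it weakens the conditions for rank preserving updates, extends (2) to rectangular matrices, and unifies these two cases. Operator versions under range conditions are in [5, 10, 11].

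Unconditional expressions of other kinds are also known. Meyer [12] covers every rank one update with six formulas, which can be applied $k$ times with a choice of case at each step. Hung and Markham [13] express the Moore-Penrose inverse of a sum through further generalized inverses of large matrices. Harville [14, §18.2] gives a generalized inverse of $\Omega$, which need not be $\Omega^+$.

In this article we give one identity of the form (1) for all updates (Theorem 1). We then determine, for every $A$ and $k$, how small the middle matrix of such an identity can be if its coefficients are continuous (Theorem 2). The derivation of Theorem 1 combines two classical devices: the auxiliary unknowns used to derive (1), see [2], and the augmented equations of least squares, see [15].

Matrices are real or complex. We write $M(A)$ for the column space, $A^{+*}$ for $(A^+)^*$, and $G^{-*}$ for $(G^{-1})^*$. The symbol $K^-$ denotes any matrix with $KK^-K=K$. A singular $G$ can be absorbed into $X_1$, so nothing is lost by taking $G$ nonsingular. Put $P\equiv I-AA^+$, $Q\equiv I-A^+A$, and
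$$
W_1=PX_1,\qquad W_2=QX_2,\qquad F_1\equiv A^+X_1,\qquad F_2\equiv A^{+*}X_2 .
$$
We use the $k\times k$ matrices
$$
B_i=W_i^*W_i,\qquad D_i\equiv F_i^*F_i,\qquad S\equiv G^{-1}+X_2^*A^+X_1,\qquad T\equiv F_1^*A^+F_2,
$$
any of which may be singular. Finally, let
$$
K\equiv\begin{pmatrix}S&B_2&D_2&0\\ B_1&0&-S^*&0\\ D_1&-S^*&T&B_1\\ 0&0&B_2&0\end{pmatrix},\qquad
\begin{aligned}L&\equiv[\,F_1,\ W_2,\ A^+F_2,\ 0\,],\\ R&\equiv[\,F_2,\ W_1,\ A^{+*}F_1,\ 0\,]^*.\end{aligned}\tag{3}
$$

**Theorem 1.** Let $A$, $X_1$ and $X_2$ be arbitrary matrices of sizes $m\times n$, $m\times k$ and $n\times k$, and let $G$ be a nonsingular $k\times k$ matrix. For every choice of $K^-$, the matrix $\Omega=A+X_1GX_2^*$ satisfies
$$
\Omega^+=A^+-LK^-R.\tag{4}
$$
Moreover,
$$
\operatorname{rank}K=3k+\operatorname{rank}\Omega-\operatorname{rank}A,
$$
and $K$ is nonsingular if and only if $B_1$ and $B_2$ are nonsingular.

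Proof: A vector $x$ equals $\Omega^+b$ if and only if there are vectors $\rho$ and $z$ with
$$
\Omega x+\rho=b,\qquad \Omega^*\rho=0,\qquad \Omega^*z=x.\tag{5}
$$
Indeed, (5) gives $\Omega^+\rho=0$, so $\Omega^+b=\Omega^+\Omega\Omega^*z=x$. For the converse take $\rho=b-\Omega x$ and $z=\Omega^{+*}x$.

Let $b$ be given, and let $\xi=(t,u,s,w)$ be any column made of four $k$-vectors. Define
$$
\begin{aligned}
x&\equiv A^+b-L\xi=A^+b-F_1t-W_2u-A^+F_2s,\\
\rho&\equiv Pb-W_1t+F_2s,\\
z&\equiv A^{+*}x+F_2u-W_1w .
\end{aligned}\tag{6}
$$
The four blocks of $Rb-K\xi$ are
$$
\begin{aligned}
\epsilon_1&=F_2^*b-St-B_2u-D_2s, &\epsilon_2&=W_1^*b-B_1t+S^*s,\\
\epsilon_3&=F_1^*A^+b-D_1t+S^*u-Ts-B_1w,\qquad &\epsilon_4&=-B_2s .
\end{aligned}
$$
The products $PA$, $AQ$, $A^+P$ and $QA^+$ vanish. Hence
$$
AF_1=X_1-W_1,\quad A^*F_2=X_2-W_2,\quad AA^+F_2=F_2,\quad X_i^*W_i=B_i,\quad F_1^*W_2=0,
$$
and $Qx=-W_2u$. Also $X_2^*F_1=F_2^*X_1=S-G^{-1}$. Substituting (6) and using these relations, we find
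$$
\begin{aligned}
Ax+X_1t+\rho&=b, & X_2^*x&=G^{-1}t+\epsilon_1,\\
A^*\rho&=X_2s-W_2s,\qquad & X_1^*\rho&=-G^{-*}s+\epsilon_2,\\
A^*z&=x+X_2u, & X_1^*z&=-G^{-*}u+\epsilon_3 .
\end{aligned}\tag{7}
$$
Combining the two equations in each row gives
$$
\Omega x+\rho=b+X_1G\epsilon_1,\qquad \Omega^*\rho=X_2G^*\epsilon_2-W_2s,\qquad \Omega^*z=x+X_2G^*\epsilon_3 .\tag{8}
$$

*Every solution of $K\xi=Rb$ gives $x=\Omega^+b$.* For a solution all the $\epsilon_i$ vanish, and $B_2s=0$ implies $W_2s=0$. Thus (8) becomes (5).

*A solution always exists.* Put $x_0=\Omega^+b$, $\rho_0=b-\Omega x_0$, $z_0=\Omega^{+*}x_0$ and $y_0=\Omega^+z_0$. Then $x_0,\rho_0,z_0$ satisfy (5), and $\Omega y_0=z_0$. Choose
$$
t=GX_2^*x_0,\qquad u=-G^*X_1^*z_0,\qquad s=-G^*X_1^*\rho_0,\qquad w=-GX_2^*y_0 .\tag{9}
$$
The four equations just mentioned now read
$$
Ax_0+X_1t+\rho_0=b,\qquad A^*\rho_0=X_2s,\qquad A^*z_0=x_0+X_2u,\qquad Ay_0-X_1w=z_0 .
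$$

- Apply $P$ to the first and $A^{+*}$ to the second. This gives $P\rho_0=Pb-W_1t$ and $AA^+\rho_0=F_2s$, so $\rho_0=\rho$.
- Apply $A^+$ to the first and $Q$ to the third. This gives $A^+Ax_0=A^+b-F_1t-A^+F_2s$ and $Qx_0=-W_2u$, so $x_0=x$.
- Apply $A^{+*}$ to the third and $P$ to the fourth. This gives $AA^+z_0=A^{+*}x+F_2u$ and $Pz_0=-W_1w$, so $z_0=z$.

Comparing (9) with the right column of (7) shows that $\epsilon_1=\epsilon_2=\epsilon_3=0$. Applying $Q$ to the second equation gives $W_2s=0$, so $\epsilon_4=0$. The system $K\xi=Rb$ is therefore consistent, and $K^-Rb$ is one of its solutions. This proves (4).

*The rank of $K$.* Take $b=0$ and $K\xi=0$. Then $x=0$ and $\rho=0$ by (5), so $t=s=0$ by (7). Consequently
$$
\ker K=\{(0,u,0,w):\ B_2u=0,\ S^*u=B_1w\}.\tag{10}
$$
We also need the following way of constructing kernel vectors:
$$
\text{if }\ \Omega^*z'=0,\quad Pz'=-W_1w',\quad u'=-G^*X_1^*z',\quad\text{then }\ (0,u',0,w')\in\ker K.\tag{11}
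$$
Here $A^*z'=X_2u'$, so $W_2u'=0$ and $AA^+z'=F_2u'$. For $b=0$ and $\xi=(0,u',0,w')$, the vectors (6) are therefore $x=0$, $\rho=0$ and $z=z'$. Now (7) gives $\epsilon_1=\epsilon_2=\epsilon_3=0$, and $\epsilon_4=0$ since $s=0$. This proves (11).

Let $r=\operatorname{rank}A$, and consider the linear map $\xi\mapsto z=F_2u-W_1w$ on $\ker K$. By (5) and the proof of (11), its image is the intersection of $\ker\Omega^*$ with $M(A)\oplus M(W_1)$. The latter space contains $M(\Omega)$, so the image has dimension $r+\operatorname{rank}W_1-\operatorname{rank}\Omega$. By (7), the kernel of the map consists of the vectors $(0,0,0,w)$ with $W_1w=0$, and has dimension $k-\operatorname{rank}W_1$. Adding the two dimensions gives $\dim\ker K=k+r-\operatorname{rank}\Omega$, which is the rank formula.

If both $B_i$ are nonsingular, then (10) is the zero space. If one of them is singular, then the last block column or the last block row of $K$ is rank deficient. ∎

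Remark: When both $B_i$ are nonsingular, the fourth, second and first block rows of $K\xi=Rb$ give in turn
$$
s=0,\qquad t=C_1^*b,\qquad u=B_2^{-1}(F_2^*-SC_1^*)b,
$$
and (4) becomes (2). When $A$ and $S$ are nonsingular, we have $W_i=0$, $s=0$ and $t=S^{-1}F_2^*b$, and (4) becomes (1).

Both cases satisfy $\operatorname{rank}\Omega=\operatorname{rank}[A,X_1]=\operatorname{rank}[A^*,X_2]$. Under this condition the leading part of $K$ suffices:
$$
\Omega^+=A^+-[F_1,W_2]\begin{pmatrix}S&B_2\\B_1&0\end{pmatrix}^{-}[F_2,W_1]^* .\tag{12}
$$
Indeed, $X_1^*\rho_0=0$ in (9), so the first two block rows have a solution with $s=0$. For any such solution, (8) gives the first two equations of (5). The third can be satisfied because $x\in M([A^*,X_2])=M(\Omega^*)$. The special case (12) may overlap with [9], and we claim no priority for it.

We next ask whether an identity valid for all updates can use a smaller matrix than $K$. Fix $A$ and $G$, and let $\theta=(X_1,X_2)$ vary. A *continuous identity of order $p$* is a relation
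$$
\Omega^+=A^+-\mathbf L(\theta)\,\mathbf K(\theta)^+\,\mathbf R(\theta),\tag{13}
$$
in which $\mathbf K$ is $p\times p$ and $\mathbf L,\mathbf K,\mathbf R$ are continuous in $\theta$. They may depend on $A$ and $G$ in any way. Sums of several such correction terms are included, since $\mathbf K$ may be block diagonal. Continuity ensures that all discontinuities of $\Omega^+$ come from the middle factor, as in (1). Without it, any rank factorization of $A^+-\Omega^+$ would qualify.

**Theorem 2.** Let $A$ be an $m\times n$ matrix of rank $r$, let $G$ be a nonsingular $k\times k$ matrix, and put $d\equiv\min(k,m-r,n-r)$.

(a) The least order of a continuous identity (13) valid for all $X_1,X_2$ is
$$
\min(r,2k)+\min(r,k)+d .\tag{14}
$$
It is attained with coefficients that are polynomials in the entries of $X_1,X_2$ and their conjugates. In particular, (4) has the least possible order when $r\ge2k$ and $m,n\ge r+k$.

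(b) Consider, more generally, representations $\Omega^+=\Phi(\theta,\mathbf K(\theta)^+)$ valid for all $\theta$. Here $\mathbf K$ is continuous and $p\times p$, and $\Phi(\theta,H)$ is defined and jointly continuous for all $\theta$ and all $p\times p$ matrices $H$. The least possible $p$ is $\min(r,k)+d$.

The lower bounds rest on the classical fact that the Moore-Penrose inverse is continuous along a convergent sequence exactly when the rank is eventually that of the limit [16]. Call a set $\Theta$ of pairs *graded up to $q$* if $\operatorname{rank}\Omega\le q$ on $\Theta$, and every point of $\Theta$ with $\operatorname{rank}\Omega<q$ is a limit of points of $\Theta$ at which the rank is larger by exactly one.

**Lemma.** Suppose that $\Theta$ is graded up to $q$ and that a representation as in (b) holds on $\Theta$. Then, for every $\theta\in\Theta$,
$$
p\ \ge\ \operatorname{rank}\mathbf K(\theta)+q-\operatorname{rank}\Omega(\theta).\tag{15}
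$$

Proof: We use induction on $q-\operatorname{rank}\Omega(\theta)$. If this number is zero, (15) is immediate. Otherwise choose $\theta_j\to\theta$ in $\Theta$ with $\operatorname{rank}\Omega(\theta_j)=\operatorname{rank}\Omega(\theta)+1$. The smallest nonzero singular value of $\Omega(\theta_j)$ tends to zero, so $\|\Omega(\theta_j)^+\|\to\infty$.

Suppose that $\operatorname{rank}\mathbf K(\theta_j)\le\operatorname{rank}\mathbf K(\theta)$ along a subsequence. By continuity of singular values, the nonzero singular values of these matrices stay away from zero. Hence $\mathbf K(\theta_j)^+$ is bounded along the subsequence. Since $\Phi$ is bounded on compact sets, so is $\Omega(\theta_j)^+$, which is a contradiction.

Thus $\operatorname{rank}\mathbf K(\theta_j)\ge\operatorname{rank}\mathbf K(\theta)+1$ for large $j$. Inequality (15) at such a $\theta_j$ implies (15) at $\theta$. ∎

Proof of Theorem 2: *Lower bounds.* We first show that the set of all pairs is graded up to $r+d=\min(r+k,m,n)$. Every $m\times n$ matrix of rank at most $k$ has the form $X_1GX_2^*$, so the maximum of $\operatorname{rank}\Omega$ is $r+d$. Some minor of that order is therefore a nonzero polynomial in the real coordinates of $\theta$, and the maximum is attained on a dense set.

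Given a point of smaller rank, choose an arbitrarily close point of maximal rank. Pass from the first to the second by changing one entry of $X_1$ or $X_2$ at a time. Each step changes $\Omega$ by a matrix of rank at most one. Hence one of the points visited has rank exactly one more than the starting point, as required.

Next we construct a point where $\Omega$ has small rank and $\Omega^+-A^+$ has large rank. Choose orthonormal bases in which $A=\sum_{i\le r}\sigma_ie_ie_i^*$ with $\sigma_i>0$, where the $e_i$ are coordinate vectors of the appropriate lengths. Put
$$
c=\min(r,k),\qquad h=\min(r,2k)-c .
$$
Then $0\le h\le c$ and $c+h\le r$. The matrix
$$
E=-\sum_{i\le c}\sigma_ie_ie_i^*+\sum_{i\le h}e_ie_{c+i}^*
$$
has at most $k$ nonzero rows, so $A+E=\Omega(\theta_0)$ for some $\theta_0$.

For $i\le h$, the coordinates $i$ and $c+i$ carry a $2\times2$ direct summand. With $\alpha=\sigma_i$ and $\beta=\sigma_{c+i}$, the corresponding blocks of $\Omega$ and $\Omega^+-A^+$ are
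$$
\begin{pmatrix}0&1\\0&\beta\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}-\dfrac1\alpha&0\\[2mm] \dfrac1{1+\beta^2}&-\dfrac1{\beta(1+\beta^2)}\end{pmatrix}.
$$
They have ranks one and two. For $h<i\le c$, the entry $\sigma_i$ is replaced by zero. The rest of $A$ is unchanged. Thus, at $\theta_0$,
$$
\operatorname{rank}\Omega=r-c,\qquad \operatorname{rank}(\Omega^+-A^+)=2h+(c-h)=\min(r,2k).
$$
The Lemma gives $p\ge\operatorname{rank}\mathbf K(\theta_0)+c+d$, which proves the lower bound in (b). In (a), relation (13) also forces $\operatorname{rank}\mathbf K(\theta_0)\ge\min(r,2k)$. This gives the lower bound (14).

*Upper bound in (a).* Suppose that a linear system $K_0\xi=R_0b$ in $p$ unknowns is always consistent, and that every solution satisfies $\Omega^+b=A^+b-\mathbf L\xi$. Since $K_0^+=(K_0^*K_0)^+K_0^*$, we obtain (13) with
$$
\mathbf K=K_0^*K_0,\qquad \mathbf R=K_0^*R_0 .\tag{16}
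$$
It therefore suffices to find such systems with polynomial coefficients and to count their unknowns.

By taking adjoints we may assume $m\le n$, so that $d=\min(k,m-r)$. If $k\le m-r$, put $J=W_1$. Otherwise let the columns of $J$ be a fixed basis of $\ker A^*$. In both cases $J$ has $d$ columns, $PJ=J$, and $M(W_1)\subseteq M(J)$. Let the columns of $U$ and $U'$ be fixed bases of $M(A^*)$ and $M(A)$. We use three systems.

(i) Replace $B_1$ in the last block column of $K$ by $W_1^*J$, and replace $W_1w$ in (6) by $Jw$. Since $A^*J=0$ and $X_1^*J=W_1^*J$, equations (7) and (8) still hold. Thus every solution gives $\Omega^+b$. The system remains consistent because $M(W_1)\subseteq M(J)$. It has $3k+d$ unknowns.

(ii) In the unknowns $(y,u,w)$ put
$$
x=A^+b-Uy-W_2u,\qquad z=A^{+*}x+F_2u-Jw,
$$
and impose the linear equations
$$
\Omega^*\Omega x=\Omega^*b,\qquad \Omega^*z=x.\tag{17}
$$
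By (5), every solution has $x=\Omega^+b$. A solution is obtained from (i), because $F_1t+A^+F_2s\in M(U)$. There are $r+k+d$ unknowns.

(iii) In the unknowns $(y,y',w)$ put
$$
z=U'y'+Jw,\qquad x=A^+b-Uy+Q\Omega^*z,
$$
and impose (17). Let $x_0,z_0$ be as in the proof of Theorem 1. We have $z_0\in M(\Omega)\subseteq M(U')+M(J)$ and
$$
x_0-Q\Omega^*z_0-A^+b=A^+(Ax_0-b)\in M(U).
$$
Hence the system is consistent. It has $2r+d$ unknowns.

Since $\min(3k,\,r+k,\,2r)=\min(r,2k)+\min(r,k)$, one of these systems attains (14).

*Upper bound in (b).* Put $z=U'y'+Jw$ and $x=\Omega^*z$, and impose (17). This system is consistent, as in (iii). By (16) it gives a representation of order $r+d$.

For order $k+d$, write system (i) as $K'\eta'+K''\eta''=Rb$, where $\eta'=(t,s)$ and $\eta''=(u,w)$. Write $x=A^+b-L'\eta'-L''\eta''$ accordingly. By (10), the columns of $K'$ are independent for every $\theta$. Hence $K'^+=(K'^*K')^{-1}K'^*$ and $\Pi\equiv I-K'K'^+$ are continuous. Eliminating $\eta'$ gives
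$$
\Pi K''\eta''=\Pi Rb,\qquad x=(A^+-L'K'^+R)\,b-(L''-L'K'^+K'')\,\eta'' .
$$
This is a consistent system in $k+d$ unknowns with continuous coefficients, and each solution gives $x=\Omega^+b$. Applying (16) completes the proof. ∎

Equations (6)–(9) do not depend on finite dimensionality. A bounded operator between Hilbert spaces has a bounded Moore-Penrose inverse exactly when its range is closed. The next result shows that $K$ decides this question for $\Omega$, even when the update has infinite rank.

**Theorem 3.** Let $A:H_2\to H_1$, $X_i:H_0\to H_i$ and $G:H_0\to H_0$ be bounded operators between Hilbert spaces. Assume that $A$ has closed range and that $G$ is invertible. Then $\Omega$ has closed range if and only if the operator $K$ on $H_0^4$ has closed range. In that case $\Omega^+=A^+-LK^+R$.

Proof: Suppose first that $K$ has closed range. If $K\xi=0$, then (8) gives (5) with $b=0$. The vectors $\Omega x$ and $\rho$ are orthogonal and sum to zero, so both vanish. Then $\|x\|^2=\langle\Omega x,z\rangle=0$. Thus $\ker K\subseteq\ker L$.

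Replacing $(A,X_1,X_2,G)$ by $(A^*,X_2,X_1,G^*)$ replaces $K$ by $K^*$ and $L$ by $R^*$. Hence $\ker K^*\subseteq\ker R^*$ as well. Since $M(K)$ is closed, it follows that $M(R)\subseteq M(K)$. By (8), every $b$ then lies in $M(\Omega)+M(\Omega)^\perp$. Therefore $M(\Omega)$ is closed.

Now suppose that $\Omega$ has closed range and $K$ does not. There is then a sequence of unit vectors $\xi\perp\ker K$ with $K\xi\to0$; we suppress its index. Take $b=0$ in (6). The vectors $x,\rho,z$ are bounded, all $\epsilon_i\to0$, and $\|W_2s\|^2=\langle B_2s,s\rangle\to0$. By (8),
$$
\|\rho\|^2=\langle\rho,\Omega x+\rho\rangle-\langle\Omega^*\rho,x\rangle\to0 .
$$
Hence $\Omega x\to0$, and
$$
\|x\|^2=\langle x,x-\Omega^*z\rangle+\langle\Omega x,z\rangle\to0 .
$$
Equations (7) and (8) now give $t\to0$, $s\to0$ and $\Omega^*z\to0$. Consequently $y\equiv\Omega^+z=\Omega^+\Omega^{+*}\Omega^*z\to0$. Put
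$$
z'=z-\Omega y,\qquad w'=w+GX_2^*y,\qquad u'=-G^*X_1^*z' .
$$
Then $\Omega^*z'=0$ and $Pz'=-W_1w'$, so $(0,u',0,w')\in\ker K$ by (11). We have $w'-w\to0$, and $u'-u\to0$ by (7). The distance from $\xi$ to $\ker K$ therefore tends to zero, although it equals one. This contradiction proves the equivalence.

When the ranges are closed, the first two parts of the proof of Theorem 1 apply unchanged and give the formula. ∎

Remark: There is a similar criterion for matrices over a unital ring with involution. Assume that $A^+$ and $G^{-1}$ exist, and that $B_2s=0$ implies $W_2s=0$. Then $\Omega^+$ exists if and only if $KZ=R$ is solvable, and $\Omega^+=A^+-LZ$ for every solution.

Necessity follows from (9) with $b=I$. Conversely, (8) with $b=I$ gives $\Omega^*\Omega x=\Omega^*$ and $x=\Omega^*z$. The first equation gives $(\Omega x)^*=(\Omega x)^*\Omega x$, so $\Omega x$ is Hermitian. Its adjoint then gives $\Omega x\Omega=\Omega$. The second equation gives $(x\Omega)^*x=(\Omega x\Omega)^*z=x$. Multiplying on the right by $\Omega$ shows that $x\Omega$ is Hermitian, and hence $x\Omega x=x$. These are the four Penrose conditions.

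We return to real or complex matrices and specialize to Hermitian updates, for which the subscripts $1,2$ can be dropped. Symmetry alone does not lower the required order in general, but positivity does.

**Theorem 4.** Let $A$ be a Hermitian $\ell\times\ell$ matrix of rank $r$, let $G$ be a nonsingular Hermitian $k\times k$ matrix, and let $\Omega=A+XGX^*$. Then $K$ is Hermitian and $\Omega^+=A^+-LK^-L^*$.

(a) For every $k$ there is a positive semidefinite $A$ for which, with $G=-I$, no continuous identity of order less than $4k$ holds for all $X$.

(b) If $A$ is positive semidefinite and $G$ is positive definite, then for every $X$
$$
\Omega^+=A^+-[F,W]\begin{pmatrix}S&B\\B&0\end{pmatrix}^{-}[F,W]^*.\tag{18}
$$
If also $r\ge k$ and $\ell-r\ge k$, no continuous identity of order less than $2k$ holds for all $X$.

Proof: The first assertion follows from (3) and Theorem 1.

For (a), let $A$ be the direct sum of $k$ copies of $\operatorname{diag}(3,\tfrac32,0)$. Restrict the $i$-th column of $X$ to be supported in the $i$-th block. Each block of $\Omega$ then has the form $\operatorname{diag}(3,\tfrac32,0)-vv^*$. Its rank is three if $v_3\ne0$. If $v_3=0$, its rank is one when $|v_1|^2+2|v_2|^2=3$, and two otherwise. This family is therefore graded up to $3k$.

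Take $v=(1,1,0)^*$ in every block. Then $\operatorname{rank}\Omega=k$, and each block of $\Omega^+-A^+$ has the nonsingular leading part
$$
-\frac1{75}\begin{pmatrix}1&12\\12&44\end{pmatrix}.
$$
Thus $\operatorname{rank}\mathbf K\ge2k$ at this point, and (15) gives $p\ge2k+3k-k=4k$.

For (b), positivity gives $\ker\Omega=\ker A\cap\ker X^*$. Hence $\operatorname{rank}\Omega=\operatorname{rank}[A,X]=r+\operatorname{rank}W$, and (12) gives (18).

If $\ell-r\ge k$, an arbitrarily small change of $X$ can raise the rank of a rank deficient $W$ by exactly one. The family of all $X$ is therefore graded up to $r+k$. If $r\ge k$, take $X=U_kG^{-1/2}$, where $U_k$ consists of $k$ orthonormal eigenvectors of $A$ with positive eigenvalues. Then $\operatorname{rank}\Omega=r$ and $\operatorname{rank}(\Omega^+-A^+)=k$. Inequality (15) gives $p\ge2k$. ∎

To illustrate how (4) accounts for the known case distinctions, take $k=1$ and $G=1$, with $A$ again arbitrary. The blocks of $K$ are now scalars. If $B_1B_2\ne0$, we obtain the rank one form of (2). If $B_2=0$ and $\Delta\equiv|S|^2+B_1D_2\ne0$, the first two rows determine $t$ and $s$, and
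$$
\Omega^+=A^+-\frac{F_1(\bar SF_2^*+D_2W_1^*)+A^+F_2(B_1F_2^*-SW_1^*)}{\Delta}.
$$
The case $B_1=0$, $|S|^2+B_2D_1\ne0$ follows by taking adjoints. Since $S=0$ implies $D_1D_2\ne0$, the only remaining possibility is $B_1=B_2=S=0$. The first and third rows then give
$$
\Omega^+=\Big(I-\frac{F_1F_1^*}{D_1}\Big)A^+\Big(I-\frac{F_2F_2^*}{D_2}\Big).
$$
These expressions are equivalent to Meyer's [12]. By Theorem 1 they all come from one $4\times4$ matrix. By Theorem 2, no continuous identity with a $3\times3$ matrix covers them when $2\le r<\min(m,n)$.

Riedel [3] applied (2) to centering a data matrix about its mean. Theorem 1 handles several means, and it works in both directions. Let the rows of a data matrix $Y$ be divided into $k$ groups, with sizes $n_g$ and mean rows $\bar y_g^*$. Let $\tilde Y$ be obtained by subtracting from each row its group mean. Then
$$
Y^*Y=\tilde Y^*\tilde Y+XX^*,\qquad X=[\sqrt{n_1}\,\bar y_1,\dots,\sqrt{n_k}\,\bar y_k].
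$$

To pass from the centered to the uncentered matrix, take $A=\tilde Y^*\tilde Y$ and $G=I$. Identity (2) requires the components of the $k$ means orthogonal to $M(A)$ to be independent. This is impossible once $k$ exceeds the nullity of $A$. Identity (18) has no such requirement.

To center the data, take $A=Y^*Y$ and $G=-I$. The means lie in $M(A)$, so $W=0$. With $F=A^+X$, $S=X^*F-I$, $D=F^*F$ and $T=F^*A^+F$, Theorem 1 gives
$$
(\tilde Y^*\tilde Y)^+=A^+-[F,\,0,\,A^+F]\begin{pmatrix}S&0&D\\0&0&-S\\D&-S&T\end{pmatrix}^{-}[F,\,0,\,A^+F]^* .
$$
By (10) and the rank formula, the rank lost in centering equals the nullity of $S$. Such a loss occurs, for example, when a nonzero covariate is constant within each group.

In the general case, forming $L$, $K$ and $R$ takes $6k$ products of a vector with $A$, $A^+$ or their adjoints, and $O((m+n)k^2+k^3)$ further operations. The only rank decision then concerns $K$, whose order does not depend on the size of $A$. These statements are about exact arithmetic. Since $K$ contains Gram matrices, its behavior under rounding requires a separate analysis.
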